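# Robust Mean Estimation in High Dimensions from a Few Coordinates of Each Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust mean estimation when only $k$ of the $d$ coordinates of each sample can be read. An $\epsilon$ fraction of the samples are arbitrary outliers, fixed before the coordinates are chosen. Known methods inflate the contamination error by a factor of $\sqrt{d/k}$ relative to full observation, while known lower bounds for this model allow no inflation at all.

We show that with unlimited samples the optimal factor is $\Theta(1+\sqrt d/k)$. Thus order $\sqrt d$ coordinates per sample are necessary and sufficient for dimension-free error. With $n$ samples, once $n$ exceeds a fixed polynomial in $d/\epsilon$, the optimal factor is
$$\Theta\left(1+\sqrt{\frac{d}{k\min\{k,\log n\}}}\right).$$
This holds both for identity-covariance Gaussians and for distributions with bounded covariance. In Huber's model, a polynomial-time algorithm attains it from uniformly random coordinates, and no adaptive choice of coordinates does better. Our main tool is a score that can be very large but whose average over the coordinates read is bounded for every sample.

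## 1 Introduction

Robust mean estimation asks for the mean of a distribution on $\mathbb R^d$ from a sample in which an $\epsilon$ fraction of the points are arbitrary [Hub64]. Its central fact is that the error caused by outliers need not grow with $d$. This error is $\Theta(\epsilon)$ for Gaussians and $\Theta(\sqrt\epsilon)$ under a covariance bound, and dimension-free guarantees are achievable efficiently [DKK+16, DKK+18, CGR18]. The estimators that achieve this examine whole samples, since an outlier can look ordinary on every small set of coordinates.

Often a whole sample cannot be examined. A patient undergoes a few tests, a respondent answers part of a questionnaire, or a server retrieves a few entries of a stored update. Learning theory models this by allowing $k$ attributes to be read from each example [BD98, CSS11, HK12]. Without outliers, the restriction only multiplies the sample size needed for mean estimation by $d/k$.

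In this paper we ask what the restriction costs when there are outliers. Running an optimal estimator separately on $d/k$ blocks of coordinates gives contamination error $\epsilon\sqrt{d/k}$ for Gaussians. This is optimal if the outliers know which coordinates will be read (Remark 1). When the data exist before they are read, we know of no better estimator and of no lower bound beyond $\Omega(\epsilon)$. We close this gap.

### 1.1 Our contributions

Let $\gamma=1$ for identity-covariance Gaussians and $\gamma=\frac12$ for distributions with covariance at most the identity.

- We show that the optimal error with unlimited samples is $\Theta(\epsilon^\gamma(1+\sqrt d/k))$. For $k\le\sqrt d$ this improves the known bound by a factor of $\sqrt k$.

- We give finite-sample upper and lower bounds (Theorems 1 and 2). They show that dimension-free error requires both $k=\Omega(\sqrt d)$ and $\log n=\Omega(d/k)$, and that these conditions suffice once $n\ge\mathrm{poly}(d/\epsilon)$.

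- We give a polynomial-time algorithm with the optimal error in Huber's model for $n\ge\mathrm{poly}(d/\epsilon)$ (Theorem 3).

- We construct scores with bounded conditional expectation (Lemmas 1 and 2). The second construction applies to unbounded, dependent coordinates with only two moments.

One range of sample sizes is not settled up to constants. Let $n_*=d/\epsilon^{2\gamma}$. For $n_*<n<n_*^{1+o(1)}$, our bounds can differ by a factor of $O(\sqrt{\log n_*})$.

### 1.2 Related work

Outliers in incomplete data are a classical topic in statistics; see [DYZ12]. The closest high-dimensional results are those of Hu and Reingold [HR21] and Ma et al. [MVB+24]. In both, the contamination may depend on the pattern of missing entries. For our observation pattern and bounded covariance, the bounds of [MVB+24] have order $d/\sqrt{nk}+\sqrt{\epsilon d/k}$, up to logarithms. We improve the second term for outliers that precede the pattern. Other works let an adversary hide or alter individual entries [LPRT21], or let missingness depend on clean values [VPHK26, DKP26].

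Learning from few attributes per example was introduced in [BD98] and developed for regression in [CSS11, HK12]. Bullins, Hazan and Koren [BHK16] showed that some prediction problems in this model have an error floor that more samples do not remove. These papers do not consider contamination.

Several of our ingredients have close antecedents. Our lower bound uses the duality between polynomial approximation and $k$-wise indistinguishability [BIVW16, BW17], together with Bernstein's inequality, as in lower bounds for quantum counting [NW99]. Unbiased estimation of polynomials of logarithmic degree is a standard tool for nonsmooth functionals [CL11]. A similar $\sqrt{\log n}$ gain occurs when outliers are restricted to be shifted Gaussians [KG25]; our outliers are unrestricted.

Lemma 2 is built on the quantum mean estimation walk of Kothari and O'Donnell [KO23], and on the principle that quantum query algorithms yield low-degree polynomials [BBC+01]. We smooth the walk's return amplitudes to obtain a derivative bound, and estimate them classically. Our first estimator is a median-of-means tournament in the style of [Bir83, LM19]. Our second uses regret minimization over density matrices, as in [DHL19, HLZ20].

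### 1.3 Paper organization

Section 2 defines the model and Section 3 states the results. Section 4 constructs the scores and Section 5 turns them into estimators. Section 6 proves the lower bound, and Section 7 lists open questions. The longer proofs are in the appendices.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $w\circ x$ for the coordinatewise product. Signs are taken coordinatewise, with $\mathrm{sign}(0)=1$. The letter $C$ denotes an absolute constant that may change between occurrences, and $\lesssim,\gtrsim,\asymp$ hide absolute constants. We put $F(\theta)=\mathbb E\,\mathrm{sign}(\theta+Z)$ for $Z\sim N(0,1)$. This function is odd and $1$-Lipschitz, and $F'\gtrsim1$ on $[-9,9]$.

## 2 Problem Setup

The clean distribution $P$ on $\mathbb R^d$ has unknown mean $\mu$ and satisfies one of two assumptions.

**Assumption 1 (Gaussian data; $\gamma=1$).** $P=N(\mu,I)$.

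**Assumption 2 (Bounded covariance; $\gamma=\frac12$).** $\mathrm{Cov}(P)\preceq I$.

The learner knows $\epsilon$ and which assumption holds. There are $n$ samples, and $1\le k\le d$. A *passive* learner sees each sample on an independent, uniformly random set of $k$ coordinates. An *active* learner reads entries in any order, choosing each from everything seen so far, and reads at most $k$ entries of any sample.

A *probe* of a sample reads one independent, uniformly random coordinate. A passive learner can simulate $k$ probes. It draws the pattern of repetitions among $k$ independent indices, and fills in the distinct indices from a random ordering of its observed set.

### 2.1 Adversary model

Under *Huber contamination*, the samples are independent draws from $(1-\epsilon)P+\epsilon Q$, where $Q$ is arbitrary. Under *replacement contamination*, an adversary inspects $n$ complete independent draws from $P$ and replaces at most $\epsilon n$ of them. In both models, the coordinates to be read are chosen afterwards.

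By Markov's inequality, Huber contamination is a case of replacement contamination at level $100\epsilon$, except with probability $0.01$.

**Remark 1.** The order of events matters. Two laws at total variation distance at most $\epsilon$ have a common Huber contamination, obtained by normalizing the maximum of their densities. Consider the following pairs:

- $N(0,I)$ and $N(\epsilon k^{-1/2}\mathbf 1,I)$;
- the point mass at $0$, and the product law whose coordinates equal $\sqrt{k/\epsilon}$ with probability $\epsilon/k$ and $0$ otherwise.

In each pair, the marginals on any $k$ coordinates are within distance $\epsilon$, while the means are $\epsilon^\gamma\sqrt{d/k}$ apart. Outliers that know the observed set can therefore force error $\Omega(\epsilon^\gamma\sqrt{d/k})$ for every $n$.

## 3 Our Results

For $1\le m\le k$, define
$$s_m=1+\sqrt{\frac d{km}},\qquad \mathcal R(m)=\frac d{\sqrt{nk}}+\epsilon^\gamma s_m .$$
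The known rate corresponds to $m=1$. With $n_*=d/\epsilon^{2\gamma}$, put
$$m_-=\min\{k,\log(e+n/n_*)\},\qquad m_+=\min\{k,\log(en)\}.$$
Throughout, $0<\epsilon\le\epsilon_0$ for a sufficiently small absolute constant $\epsilon_0$. Each theorem holds under either assumption.

### 3.1 Error bounds

**Theorem 1 (Upper bound).** *Let $n\ge Cd\log(2d)$. Under replacement contamination, the passive learner in Algorithm 1 satisfies $\|\widehat\mu-\mu\|\lesssim\mathcal R(m_-)$ with probability at least $0.95$.*

**Theorem 2 (Lower bound).** *For every $n$ and every active learner, there are an admissible $P$ and a Huber contamination of it under which $\|\widehat\mu-\mu\|\gtrsim\mathcal R(m_+)$ with probability at least $1/4$.*

Theorem 1 is proved in Appendix B and Theorem 2 in Section 6.

### 3.2 Remarks about Theorems 1 and 2

**Tightness.** If $n\ge n_*^{1+\beta}$ for a fixed $\beta>0$, then $m_-$ and $m_+$ agree up to a factor depending only on $\beta$. If $n\le n_*$, both bounds have order $d/\sqrt{nk}$. Between these ranges their ratio is $O(\sqrt{\log n_*})$.

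**The error floor.** As $n\to\infty$, both bounds become $\epsilon^\gamma(1+\sqrt d/k)$. At $k=\sqrt d$, this is smaller by a factor of order $d^{1/4}$ than what is possible against the adversary of Remark 1.

**Coordinates versus samples.** Error $O(\epsilon^\gamma)$ forces $k\gtrsim\sqrt d$ and $\log(en)\gtrsim d/k$. Thus $\sqrt d$ coordinates suffice only with $\exp(\Omega(\sqrt d))$ samples. With $\mathrm{poly}(d)$ samples, even an active learner must read $\Omega(d/\log d)$ coordinates of some samples.

### 3.3 Results for polynomial-time estimation

Algorithm 1 searches an exponentially large lattice. For larger sample sizes this can be avoided.

**Theorem 3.** *Let $n\ge(d/\epsilon)^C$. Under Huber contamination, there is a passive learner running in time $\mathrm{poly}(n)$ that satisfies $\|\widehat\mu-\mu\|\lesssim\epsilon^\gamma s_{m_+}$ with probability at least $0.95$.*

We measure time in real arithmetic, with the usual routines for eigendecomposition and the normal distribution. Theorem 3 matches Theorem 2, and is proved in Appendix C.

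## 4 Scores with Bounded Conditional Expectation

**Why does clipping lose $\sqrt{d/k}$?** With complete samples, one limits the effect of outliers in a unit direction $v$ by clipping $\langle v,x\rangle$ at a level $s$. The resulting bias is $O(\epsilon s)$. The natural estimate of $\langle v,x\rangle$ from $k$ probes has standard deviation about $\sqrt{d/k}$. Clipping that estimate at a smaller level also attenuates the signal, so it gains nothing.

**Bounding only the expectation.** An outlier is fixed before it is probed. Its contribution to the bias is therefore the expectation of its score over the probes, and only this expectation needs to be bounded. Large values of the score add variance, which more samples remove. In Lemmas 1 and 2, the sample is fixed and expectations are over the probes.

### 4.1 Sign vectors

**Lemma 1.** *Let $s\ge2\sqrt d/k$. There is an odd polynomial $\psi$ such that $\psi'(0)=1/s$ and, on $[-\sqrt d,\sqrt d]$,*
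$$|\psi|\le2,\qquad|\psi'|\le C/s,\qquad|\psi''|\le C/s^2 .$$
*For $\|v\|\le1$ and $\sigma\in\{\pm1\}^d$, there is a score $\Theta(v;\sigma)$, odd in $v$ and computed from $k$ probes of $\sigma$, with*
$$\mathbb E\Theta=\psi(\langle v,\sigma\rangle),\qquad\mathbb E\Theta^2\le e^{4d/(ks^2)}.$$
*Moreover, $s\psi'(\langle v,\sigma\rangle)$ has an unbiased estimate from $k-1$ probes with second moment at most $Ce^{4d/(ks^2)}$.*

*Proof.* Let $a=\lceil k/2\rceil$ and $\lambda=\sqrt d/(as)\le1$. Define
$$q(z)=1+\mathrm iz-z^2,\qquad p(z)=\mathrm{Im}\big[(1+\mathrm iz)q(z)^{a-1}\big],\qquad\psi(y)=p\big(y/(as)\big).$$
On $[-1,1]$ we have $|q|^2=1-z^2+z^4\le1$, and $q',q''$ are bounded. Hence $|p|\le2$, $|p'|\le Ca$ and $|p''|\le Ca^2$ there. Also, $p$ is odd and $p'(0)=a$. This proves the claims about $\psi$.

For probes $J_0,\dots,J_{2a-2}$, let $\xi_l=d\,v_{J_l}\sigma_{J_l}/(as)$. These variables are independent, with mean $z=\langle v,\sigma\rangle/(as)$ and second moment at most $\lambda^2$. Put
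$$\Theta=\mathrm{Im}\Big[(1+\mathrm i\xi_0)\prod_{l=1}^{a-1}\big(1+\mathrm i\xi_{2l-1}-\xi_{2l-1}\xi_{2l}\big)\Big].$$
This is odd in $v$ and has mean $p(z)$. Each factor has expected squared modulus at most $1+\lambda^2+\lambda^4\le1+2\lambda^2$. Thus $\mathbb E\Theta^2\le e^{2a\lambda^2}\le e^{4d/(ks^2)}$.

Finally,
$$s\psi'(\langle v,\sigma\rangle)=\mathrm{Im}\Big[\tfrac{\mathrm i}a\,q(z)^{a-1}+\tfrac{a-1}a(1+\mathrm iz)(\mathrm i-2z)q(z)^{a-2}\Big],$$
where the second term is absent if $a=1$. The same substitution estimates each term from the same $2a-2$ probes, with the stated second moment. ∎

### 4.2 Unbounded vectors

Under Assumption 2, signs do not determine the mean, and we need a score that works on raw values. For an integer $1\le m\le k$, let
$$\mathcal E(w;x)=\langle w,x\rangle^2+\frac d{km}\|w\circ x\|^2 .$$

**Lemma 2.** *There is an absolute constant $A\ge e$ for which the following holds. For each integer $1\le m\le k$, there is a score $\Theta(w;x)$, odd in $w$ and computed in polynomial time from $k$ probes of $x$. Its expectation $\Psi(w;x)$ is smooth in $w$, and for all $u,w,x\in\mathbb R^d$,*

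1. $|\Psi(w;x)|\le C$;
2. $|\langle u,\nabla_w\Psi(w;x)-x\rangle|\le C\sqrt{\mathcal E(w;x)\,\mathcal E(u;x)}$;
3. $\mathbb E\,\Theta(w;x)^2\le A^m\min\{1,\mathcal E(w;x)\}$.

The proof is in Appendix A. Since $\Psi(0;x)=0$, integrating part 2 along the segment from $0$ to $w$ gives
$$|\Psi(w;x)-\langle w,x\rangle|\le C\mathcal E(w;x).\tag{1}$$
Together with part 1, this implies $\Psi^2\le C\min\{1,\mathcal E\}$. Under Assumption 2, any center $c$ with $\|\mu-c\|_\infty\le9$ satisfies
$$\mathbb E_{X\sim P}\,\mathcal E(w;X-c)\le C\|w\|^2\big(s_m^2+\|\mu-c\|^2\big).\tag{2}$$
So the score behaves like a clipped measurement with noise variance $d/(km)$ in place of $d/k$.

### 4.3 Exploiting symmetry

For Gaussian data, the nonlinear part of a score cancels at the true mean. The next lemma quantifies this cancellation near the true mean. Let $\mathbb E_h$ denote expectation over independent signs with mean vector $h$.

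**Lemma 3.** *Suppose $|f(\sigma)|\le\sigma^TB\sigma$ on $\{\pm1\}^d$, where $B\succeq0$ and $\mathrm{tr}\,B\le1$. If $f$ is odd, then $|\mathbb E_hf|\le C\|h\|(1+\|h\|)$. If $f$ is even, then $|\mathbb E_hf-\mathbb E_0f|\le C\|h\|^2$.*

*Proof.* For $\|h\|\ge1$, use $\mathbb E_h|f|\le1+\|h\|^2$ and $\mathbb E_0|f|\le1$.

Otherwise, write $\mathbb E_hf=\mathbb E_0[f\prod_j(1+h_j\sigma_j)]$. Under $\mathbb E_0$, the homogeneous parts of the product are orthogonal, and the part of degree $l$ has squared norm at most $\|h\|^{2l}/l!$. So the odd part has norm $O(\|h\|)$ and the nonconstant even part has norm $O(\|h\|^2)$. Also $\mathbb E_0f^2\le3$, by convexity and the bound $\mathbb E_0\langle u,\sigma\rangle^4\le3$ for unit $u$. Apply the Cauchy–Schwarz inequality. ∎

## 5 The Estimators

Both estimators start from $\widetilde\mu$, the vector of coordinatewise medians of the observed entries.

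**Lemma 4.** *Under replacement contamination at level at most $1/8$, if $n\ge Cd\log(2d)$, then $\|\widetilde\mu-\mu\|_\infty\le4$ with probability at least $0.99$.*

*Proof.* Fix a coordinate $j$. By the Chebyshev and Hoeffding inequalities, at most $n/8$ clean entries lie outside $[\mu_j-4,\mu_j+4]$, except with probability $e^{-n/128}$. After contamination, at most $n/4$ do. Each of the $n$ entries is observed independently with probability $k/d$. By Chernoff's bound, a strict majority of the observed entries lie in the interval, except with probability $2e^{-nk/(Cd)}$. Take a union bound over $j$. ∎

Below, $K$ and $C_1$ are sufficiently large absolute constants.

**Algorithm 1 (Tournament).**

1. If $n<n_*$, increase $\epsilon$ until $n=n_*$. Set $m=\min\{k,\,1+\lfloor\log_{2A}(n/n_*)\rfloor\}$ and $r=\epsilon^\gamma s_m$.
2. The candidates are the points of $(r/\sqrt d)\mathbb Z^d$ within $\ell_\infty$-distance $5$ of $\widetilde\mu$.
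3. For candidates $c,c'$ with $\delta=\|c-c'\|\ge C_1r$, put $v=(c-c')/\delta$ and $x_i=X_i-(c+c')/2$. Score sample $i$ as follows, using the same probes for all pairs.
   - Under Assumption 1, use $\Theta(v;\mathrm{sign}(x_i))$ from Lemma 1, with $s=K(s_m+\delta)$.
   - Under Assumption 2, use $\Theta(\rho v;x_i)$ from Lemma 2 with parameter $m'$. Here $m'=m$ if $\delta\le\sqrt m\,s_m$ and $m'=1$ otherwise, and $\rho=\delta/(K(s_{m'}^2+\delta^2))$.
4. Let $G$ be the least odd integer that is at least $600\,d\log(\delta/r)$. Form $G$ fixed disjoint groups of $\lfloor n/G\rfloor$ samples. Say that $c$ *beats* $c'$ if the median of the groups' average scores is positive.
5. Return any candidate that is not beaten.

The second estimator applies a spectral filter to feature vectors whose first two moments can be estimated from probes. It takes $k\ge2$ and uses Section 4 with $k'=\lfloor k/2\rfloor$ in place of $k$, including in the definition of $s_m$. Set
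$$m=\min\{k',\lfloor\tfrac14\log_An\rfloor\},\qquad\mathcal M=\{M\succeq I/(2d):\ \mathrm{tr}\,M=1\}.$$
Given a radius $r$ and $M\in\mathcal M$, define a feature map $V_M$ and a reference matrix $\Sigma_M$ as follows.

- Under Assumption 1, let $s=K(s_m+r)$. Write $M=\sum_j\lambda_ju_ju_j^T$ with orthonormal $u_j$, and let $v=\sum_jz_j\sqrt{\lambda_j}\,u_j$ with $z_j$ independent and uniform on $[-1,1]$. Then $\|v\|\le1$. With $\sigma=\mathrm{sign}(x)$, put
$$V_M(x)=\kappa(\sigma)\sigma,\qquad\kappa(\sigma)=s\,\mathbb E_v\psi'(\langle v,\sigma\rangle),\qquad\Sigma_M=\mathbb E_0V_MV_M^T .$$
- Under Assumption 2, let $s=(s_m+r)/\sqrt\epsilon$ and $z\sim N(0,I)$. Put
$$V_M(x)=\mathbb E_z(\nabla_w\Psi)(M^{1/2}z/s;\,x),\qquad\Sigma_M=0 .$$

**Algorithm 2 (Polynomial-time estimation).**

1. Compute $\widetilde\mu$ from half of the samples. Set $c=\widetilde\mu$ and $r=4\sqrt d$.
2. Set $M_1=I/d$. For $t=1,\dots,T=\lceil C(d/\epsilon)^2\rceil$, use fresh samples to estimate
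$$b_t=\mathbb E\,V_{M_t}(X-c),\qquad D_t=\mathbb E\,V_{M_t}(X-c)V_{M_t}(X-c)^T-(1-\epsilon)\Sigma_{M_t},$$
where $X$ has the contaminated law. Obtain $M_{t+1}$ by a step of projected online gradient ascent on $\mathcal M$ with gain $M\mapsto\langle M,\widehat D_t\rangle$.
3. Let $b=\frac1{(1-\epsilon)T}\sum_t\widehat b_t$. Under Assumption 2, add $b$ to $c$. Under Assumption 1, clip the coordinates of $b$ to $[-F(8),F(8)]$, apply $F^{-1}$ to each, and add the result to $c$.
4. Project $c$ onto the box $\widetilde\mu+[-4,4]^d$ and replace $r$ by $r/2+C\epsilon^\gamma s_m$.
5. Repeat steps 2–4 a total of $\lceil C\log(d/\epsilon)\rceil$ times, and return $c$.

## 6 The Lower Bound

Our outliers are mixtures of product laws. Their one-dimensional marginals lie on a great circle in the sphere of square-root densities.

**Lemma 5.** *Let $f_0,f_1$ be real functions that are orthonormal with respect to some measure on $\mathbb R$, and let $p_t=(f_0\cos t+f_1\sin t)^2$. Suppose two probability measures $\pi_0,\pi_1$ on the circle give the same integral to every trigonometric polynomial of degree at most $\Omega$. Then*
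$$\mathrm{TV}\Big(\int p_t^{\otimes k}\,d\pi_0,\ \int p_t^{\otimes k}\,d\pi_1\Big)\le3e^{-\Omega^2/(16k)},$$
*and this distance is zero if $\Omega\ge2k$.*

*Proof.* Each $p_t$ is a probability density. The functions $e_\pm=(f_0\mp\mathrm if_1)/\sqrt2$ are orthonormal, and
$$(f_0\cos t+f_1\sin t)^{\otimes k}=2^{-k/2}\sum_{\sigma\in\{\pm1\}^k}e^{\mathrm it\sum_j\sigma_j}\,e_{\sigma_1}\otimes\cdots\otimes e_{\sigma_k}.$$
Let $g_t$ be the part of this sum with $|\sum_j\sigma_j|\le\Omega/2$. It is real and has $L^2$ norm at most $1$. By Hoeffding's inequality, the rest has squared norm at most $2e^{-\Omega^2/(8k)}$, and it vanishes if $\Omega\ge2k$.

Cauchy–Schwarz now gives $\|p_t^{\otimes k}-g_t^2\|_1\le3e^{-\Omega^2/(16k)}$. At each point, $g_t^2$ is a trigonometric polynomial in $t$ of degree at most $\Omega$. Its integrals against $\pi_0$ and $\pi_1$ therefore cancel. ∎

*Proof of Theorem 2.* It suffices to prove each of the three terms of $\mathcal R(m_+)$ separately.

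**The term $\epsilon^\gamma\sqrt{d/(km_+)}$.** Put
$$\Omega=\min\big\{2k,\lceil4\sqrt{k\log(6n)}\rceil\big\}\asymp\sqrt{km_+},\qquad\alpha=\epsilon^\gamma/\Omega .$$

Under Assumption 1, choose $\theta>0$ with $e^{-\theta^2/8}=\cos\alpha$. Then $\theta\ge2\alpha$. The square-root densities of $N(0,1)$ and $N(\theta,1)$ have inner product $\cos\alpha$, so we can choose $f_0,f_1$ with $p_0=N(0,1)$ and $p_\alpha=N(\theta,1)$. Let $\pi=\delta_\alpha$.

Under Assumption 2, use counting measure on $\{0,1/\sin\alpha\}$, and let $f_0,f_1$ be the indicators of these two points. Then $p_0$ is the point mass at $0$, while $p_\alpha=p_{-\alpha}$ has mean $\sin\alpha$ and variance at most $1$. Let $\pi=(\delta_\alpha+\delta_{-\alpha})/2$.

In both cases, $p_0^{\otimes d}$ and $p_\alpha^{\otimes d}$ are admissible, and their means are at least $\alpha\sqrt d/2$ apart.

Bernstein's inequality states that $\|U'\|_\infty\le\Omega\|U\|_\infty$ for trigonometric polynomials $U$ of degree at most $\Omega$. On such real polynomials, the functional $U\mapsto\int U\,d\pi-U(0)$ therefore has norm at most $\alpha\Omega$ in the first case and $(\alpha\Omega)^2/2$ in the second. Both are at most $\epsilon$.

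By the Hahn–Banach and Riesz theorems, the functional is represented by a signed measure $\nu=\nu_+-\nu_-$ of norm at most $\epsilon$. Taking $U=1$ shows that $\nu_+$ and $\nu_-$ have the same mass $w\le\epsilon$. Thus
$$\pi_0=\frac{\delta_0+\nu_+}{1+w},\qquad\pi_1=\frac{\pi+\nu_-}{1+w}$$
satisfy the hypothesis of Lemma 5. The laws $\int p_t^{\otimes d}\,d\pi_0$ and $\int p_t^{\otimes d}\,d\pi_1$ are Huber contaminations of $p_0^{\otimes d}$ and $p_\alpha^{\otimes d}$. Their $k$-coordinate marginals are within total variation distance $1/(2n)$.

Under either law, the coordinates of a sample are i.i.d. given its latent $t$. So an active learner can be simulated from the first $k$ coordinates of each sample, by answering its $l$th new request to a sample with coordinate $l$. The two transcripts are consequently within distance $1/2$. Under one of the two laws, the error is at least $\alpha\sqrt d/4$ with probability at least $1/4$.

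**The term $\epsilon^\gamma$.** Use the pairs in Remark 1 with $k=d$.

**The term $d/\sqrt{nk}$.** Take $Q=P=N(\mu,I)$, which satisfies both assumptions, and draw $\mu\sim N(0,\frac d{nk}I)$. At least $d/2$ coordinates are read at most $2nk/d$ times. The posterior is a product Gaussian, with variance at least $d/(3nk)$ on those coordinates. By Anderson's inequality and a chi-squared lower-tail bound, every ball of radius $d/(C\sqrt{nk})$ has posterior probability at most $1/2$. ∎

## 7 Future Work

Three questions remain. The first is the exact rate for $n_*<n<n_*^{1+o(1)}$. The second is whether a polynomial-time estimator can match Theorem 1 at all its sample sizes. The third is how many coordinates per sample are needed for robust covariance estimation and regression.

## A Proof of Lemma 2

Split the probes into $m$ blocks of size $b=\lfloor k/m\rfloor\ge k/(2m)$. On one block, define
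$$Y=\frac d{mb}\sum_{l=1}^bw_{J_l}x_{J_l},\qquad\Delta=\frac d{mb}\sum_{l=1}^bu_{J_l}x_{J_l}.$$
The blocks provide independent copies $Y_1,\dots,Y_m$ of $Y$. Moving $w$ in direction $u$ moves $Y$ in direction $\Delta$, and $m\,\mathbb E\Delta=\langle u,x\rangle$.

Let $N(Y)=m|\mathbb EY|+(\mathbb EY^2)^{1/2}$. Since $\mathrm{Var}\,Y\le d\|w\circ x\|^2/(m^2b)$, we have
$$N(Y)^2\lesssim\mathcal E(w;x),\qquad N(\Delta)^2\lesssim\mathcal E(u;x).$$
It therefore suffices to construct an odd function $\Theta(Y_1,\dots,Y_m)$ whose mean $\Psi$ satisfies
$$|\Psi|\le C,\qquad|\dot\Psi-m\,\mathbb E\Delta|\le CN(Y)N(\Delta),\qquad|\Theta|\le C^m\min\{1,|Y_1|\}.\tag{3}$$
A dot denotes the derivative in direction $\Delta$. For $m<18$, the choice $\Theta=m\sin Y_1$ works, because $|\cos y-1|\le|y|$. Assume from now on that $m\ge18$.

**A generating function.** For complex $|t|<1$, put
$$\omega=\frac{1-t}{1+t},\qquad Z=\frac{1+\mathrm iY}{1-\mathrm iY},\qquad H(t)=\Big(\mathbb E\,\frac{1-tZ}{1+tZ}\Big)^{-1}.$$
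Up to normalization and a sign convention, the Taylor coefficients of $H$ are the return amplitudes of the walk in [KO23]. We use only the displayed formula.

Since $|Z|=1$, the fraction inside the expectation has real part at least $(1-|t|)/(1+|t|)$. Hence $H(t)=\sum_jh_jt^j$ is analytic in the unit disk, and
$$|H(t)|\le\frac2{1-|t|},\qquad|1/\omega|\le\frac2{1-|t|}.\tag{4}$$
With $U=1/(1-\mathrm i\omega Y)$, direct calculation gives
$$\frac1H=\omega-\mathrm i(1-\omega^2)\,\mathbb E[YU],\qquad\dot H=\mathrm i(1-\omega^2)H^2\,\mathbb E[\Delta U^2].\tag{5}$$
At $Y=0$ the derivative is
$$\dot H_0=\frac{\mathrm i(1-\omega^2)}{\omega^2}\,\mathbb E\Delta=\frac{4\mathrm it}{(1-t)^2}\,\mathbb E\Delta ,$$
whose $j$th coefficient is $4\mathrm ij\,\mathbb E\Delta$.

**Smoothing the coefficients.** Let $\ell=\lfloor m/9\rfloor\ge2$ and $\varrho=1-1/\ell$. Define
$$\beta(t)=\Big(\frac{1+t+\dots+t^{\ell-1}}\ell\Big)^9=\sum_{j\le m}\beta_jt^j,\qquad\Lambda=4\sum_jj\beta_j\varrho^j .$$
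The $\beta_j$ form a probability distribution with mean $9(\ell-1)/2$, and $\varrho^j\ge4^{-9}$ on its support. So $\Lambda\asymp m$. Set
$$\Psi=\frac m\Lambda\,\mathrm{Im}\sum_j\beta_j\varrho^jh_j=\frac m{2\pi\Lambda}\,\mathrm{Im}\int_{-\pi}^{\pi}H(\varrho e^{\mathrm i\phi})\,\beta(e^{-\mathrm i\phi})\,d\phi .\tag{6}$$
Substituting $\dot H_0$ for $H$ in (6) gives exactly $m\,\mathbb E\Delta$.

**Bounds on the contour.** Let $t=\varrho e^{\mathrm i\phi}$ and $R=1+\ell|\phi|$. Then $|\beta(e^{-\mathrm i\phi})|\le CR^{-9}$. By (4), $|H|$ and $|1/\omega|$ are at most $2\ell$. Since $\int\ell R^{-2}d\phi\le2$, we obtain $|\Psi|\le C$.

Next, $|1-t|\le R/\ell$. Also $|1+t|\ge1/R$: if $|\phi|\le\pi/2$ then $|1+t|\ge1$, and otherwise $|1+t|\ge1/\ell\ge1/R$. Consequently,
$$|\omega|\le R^2/\ell,\qquad|1-\omega^2|\le4R^2,\qquad|1-\mathrm i\omega Y|\ge\frac{\mathrm{Re}\,\omega}{|\omega|}=\frac{1-\varrho^2}{|1-t||1+t|}\ge\frac1{2R}.$$
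Using $U-1=\mathrm i\omega YU$, we get
$$|U-1|\le2R^3|Y|/\ell,\qquad|U^2-1|\le6R^4|Y|/\ell .$$
By (5), $|1/H-\omega|\le8R^5(N(Y)+N(Y)^2)/\ell$. Multiplying by $|H/\omega|\le4\ell^2$ when $N(Y)\le1$, and using $|H-1/\omega|\le4\ell$ otherwise, gives
$$|H-1/\omega|\le C\ell R^5N(Y).$$
Therefore
$$|\dot H-\dot H_0|\le4R^2\Big(|H^2-\omega^{-2}|\,|\mathbb E\Delta|+|H|^2\,\mathbb E|\Delta(U^2-1)|\Big)\le C\ell R^7N(Y)N(\Delta).$$
Integrating against $|\beta|\le CR^{-9}$ proves the second bound in (3).

**An unbiased estimate.** Define
$$f_t(y)=\frac{\mathrm i(1-\omega^2)y}{\omega(1-\mathrm i\omega y)}=\frac{4\mathrm ity}{(1-t)\big((1-\mathrm iy)+t(1+\mathrm iy)\big)} .$$
By (5), $H=\omega^{-1}\sum_{l\ge0}(\mathbb Ef_t(Y))^l$ near $t=0$. Since $f_t(y)$ is divisible by $t$, the terms with $l>m$ do not affect $h_0,\dots,h_m$. These coefficients are therefore the expectations of the corresponding coefficients $\widehat h_j$ of
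$$\widehat H(t)=\frac1\omega\sum_{l=0}^m\ \prod_{j=1}^lf_t(Y_j).$$
Put $\Theta=(m/\Lambda)\,\mathrm{Im}\sum_j\beta_j\varrho^j\,\widehat h_j$. It has mean $\Psi$ and is computed by arithmetic on power series truncated at degree $m$. Negating all the $Y_j$ conjugates each $\widehat h_j$, so $\Theta$ is odd.

The term $l=0$ has real coefficients and contributes nothing to $\Theta$. On $|t|=1/2$ we have $|1/\omega|\le3$ and $|f_t(y)|\le8\min\{1,|y|\}$. Cauchy's coefficient estimate gives $|\mathrm{Im}\,\widehat h_j|\le3m\,16^m\min\{1,|Y_1|\}$ for $j\le m$. This is the last bound in (3). ∎

## B Proof of Theorem 1

Increasing $\epsilon$ in step 1 only strengthens the adversary. It keeps $\epsilon\le\epsilon_0$, because $n\ge Cd$. If $\epsilon$ is increased, then $m=1$ and $r\le2d/\sqrt{nk}$. Otherwise $m\asymp m_-$. So it suffices to prove error $O(r)$ when $n\ge n_*$. The choice of $m$ ensures
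$$mA^m\le(2A)^m\le2A\,n/n_* .\tag{7}$$

Let $c$ be a lattice point nearest to $\mu$. Then $\|c-\mu\|\le r/2$ and $\|c-\mu\|_\infty\le1$. Let $\mathcal L$ be the deterministic set of lattice points within $\ell_\infty$-distance $9$ of $\mu$. On the event of Lemma 4, $c$ is a candidate and every candidate lies in $\mathcal L$.

Because scores are odd in $v$, two candidates cannot beat each other. It thus suffices to show that $c$ beats every $c'\in\mathcal L$ at distance $\delta=\tau r$ with $\tau\ge C_1$. Fix such a $c'$. Call the pair *near* if $\delta\le\sqrt m\,s_m$. Put $W=A^m$ for a near pair and $W=A$ otherwise.

**Claim 1.** *For every value of a sample, its score has conditional mean at most $C$ in absolute value and conditional second moment at most $W$. For a sample from $P$, the score has mean at least $g$ and second moment at most $CWg^{2-2\gamma}$, where $g>0$ satisfies*
$$g^{2\gamma}\asymp\min\{1,\delta^2/s_m^2\}=\min\{1,\tau^2\epsilon^{2\gamma}\}.$$

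*Proof.* Let $\theta=\mu-(c+c')/2$. Then $\|\theta-\delta v/2\|\le r/2$, $\|\theta\|\le\delta$ and $\|\theta\|_\infty\le9$.

Under Assumption 1, we have $s\ge2\sqrt d/k$. The exponent $4d/(ks^2)$ is at most $m$, and it is at most $1$ if the pair is not near. Lemma 1 therefore gives all the upper bounds.

The clean signs are independent, with means $h_j=F(\theta_j)$. Hence $\|h\|\le\delta$. Since $\|\delta v/2\|_\infty\le9$, for large $C_1$ we also have
$$\langle v,h\rangle\ge\sum_jv_jF(\delta v_j/2)-r/2\gtrsim\delta .$$
The odd function $\psi(\langle v,\sigma\rangle)-\langle v,\sigma\rangle/s$ is bounded in absolute value by $C\langle v,\sigma\rangle^2/s^2$. By Lemma 3, its mean has absolute value at most $C\delta(1+\delta)/s^2\le C\delta/(Ks)$. For large $K$, the claim follows with $g\asymp\delta/s$.

Under Assumption 2, the conditional bounds are parts 1 and 3 of Lemma 2. We have $\langle v,\theta\rangle\ge\delta/4$. By (1) and (2), for large $K$ the clean mean is at least
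$$\rho\delta/4-C\rho^2(s_{m'}^2+\delta^2)\ge\rho\delta/8=:g .$$
The clean second moment is at most $CW\rho^2(s_{m'}^2+\delta^2)\lesssim Wg$. Finally, $g\asymp\min\{1,\delta^2/s_{m'}^2\}$. If the pair is not near, then $\delta>\sqrt m\,s_m\ge s_1$, so $g\asymp1$ as required. ∎

**The margin dominates the noise.** For any prescribed constant $L$, we can arrange that
$$g\ge L\epsilon,\qquad ng^{2\gamma}\ge LWG .\tag{8}$$
The first inequality follows from $g\gtrsim\min\{1,\tau\epsilon\}$, by taking $C_1$ large and $\epsilon_0$ small.

For the second, recall that $G\lesssim d\log\tau$. A near pair has $\tau^2\epsilon^{2\gamma}\le m$, so (7) gives
$$ng^{2\gamma}\gtrsim\frac{\tau^2d}m\cdot\frac n{n_*}\gtrsim\tau^2dW .$$
This suffices for large $C_1$. Any other pair has $g\asymp1$, $W=A$ and $\tau\le18\sqrt d/\epsilon^\gamma\le18\sqrt n$. Here $n\ge Cd\log(2d)$ suffices.

**One comparison.** Let $n_0=\lfloor n/G\rfloor\ge n/(2G)$. Write each group average as the average score of the original clean samples, with the same probes, plus a correction due to replacements.

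The clean averages are independent. By Claim 1, (8) and Chebyshev's inequality, each falls below $2g/3$ with probability at most $1/20$.

Now condition on the complete clean and contaminated data. The probes remain independent, so the corrections of different groups are independent. At most $G/10$ groups contain more than $20\epsilon n_0$ replacements. In any other group, the correction has conditional mean $O(\epsilon)$ in absolute value and conditional variance $O(\epsilon W/n_0)$. Since $\epsilon\lesssim g^{2-2\gamma}$, (8) shows that it exceeds $g/3$ in absolute value with probability at most $1/20$.

By Hoeffding's inequality, each of these two kinds of failure occurs in fewer than $G/10$ groups, except with total probability $2e^{-G/200}\le2\tau^{-3d}$. Outside this event, at least $7G/10$ group averages are positive, and $c$ beats $c'$.

**All comparisons.** Comparing volumes shows that at most $(C\tau)^d$ lattice points lie within distance $\tau r$ of $c$, for $\tau\ge1$. Summing over dyadic shells bounds the failure probability by
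$$\sum_{j\ge0}2\,(C2^{j+1}C_1)^d\,(2^jC_1)^{-3d}\le0.01$$
for large $C_1$. Together with Lemma 4, this shows that with probability at least $0.98$, the candidate $c$ is unbeaten and every unbeaten candidate is within $(C_1+1)r$ of $\mu$. ∎

## C Proof of Theorem 3

For $k=1$, apply a univariate robust estimator to each coordinate. The median has error $O(\epsilon)$ under Assumption 1, and the trimmed mean has error $O(\sqrt\epsilon)$ under Assumption 2. The total error is $O(\epsilon^\gamma\sqrt d)$, as required.

For $k\ge2$ we analyze Algorithm 2. Note that $m\asymp m_+$ and $k'\asymp k$. With probability at least $0.98$, $\mu$ lies in the box $\widetilde\mu+[-4,4]^d$. Projection onto the box then preserves $\|c-\mu\|_\infty\le8$ and does not increase Euclidean error. It suffices to show that steps 2 and 3 turn $\|c-\mu\|\le r$ into
$$\|c_{\rm new}-\mu\|\le r/2+C\epsilon^\gamma s_m .\tag{9}$$
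Throughout the run $r\lesssim\sqrt d$, so $1\le s\le\mathrm{poly}(d/\epsilon)$.

Let $\theta=\mu-c$, and write $V_M$ for $V_M(X-c)$. Under Assumption 1, let $h_j=F(\theta_j)$, so that $\|h\|\le r$.

**Claim 2.** *For every $M\in\mathcal M$ and every $x$, we have $V_M(x)^TMV_M(x)\le Cs^2$. Under Assumption 1,*
$$\|\mathbb E_PV_M-h\|\le Cr/K,\qquad\|\mathbb E_PV_MV_M^T-\Sigma_M\|\le Cr^2 .$$
*Under Assumption 2,*
$$\|\mathbb E_PV_M-\theta\|\le C\epsilon s,\qquad\mathbb E_PV_M^TMV_M\le C\epsilon s^2 .$$
*The constants do not depend on $K$.*

*Proof.* Consider Assumption 1. For fixed $\sigma$, the variable $\langle v,\sigma\rangle$ is a sum of independent uniform variables, with variance $\sigma^TM\sigma/3$. Its density is log-concave, and is therefore bounded by the reciprocal of its standard deviation [LV07, Lemma 5.5]. Each superlevel set of the density is an interval, over which $\psi'$ integrates to at most $4$ in absolute value. Integrating over the levels gives $|\kappa(\sigma)|\le Cs/\sqrt{\sigma^TM\sigma}$, which is the pointwise bound.

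By Lemma 1, $\kappa$ is even, $|\kappa|\le C$, and $|\kappa-1|\le C\sqrt{\sigma^TM\sigma}/s$. For a unit vector $u$, the odd function $(\kappa-1)\langle u,\sigma\rangle$ is therefore bounded in absolute value by $(C/s)\,\sigma^T(M+uu^T)\sigma$. Lemma 3 bounds its mean by $Cr(1+r)/s\le Cr/K$. Applying Lemma 3 to the even function $\kappa^2\langle u,\sigma\rangle^2$ gives the second-moment bound.

Now consider Assumption 2, and put $w=M^{1/2}z/s$, so that $\mathbb E\|w\|^2=1/s^2$. Gaussian integration by parts gives
$$M^{1/2}V_M(x)=s\,\mathbb E_z[z\,\Psi(w;x)].\tag{10}$$
By Bessel's inequality,
$$V_M(x)^TMV_M(x)\le s^2\,\mathbb E_z\Psi(w;x)^2\le Cs^2\,\mathbb E_z\min\{1,\mathcal E(w;x)\}.$$
This proves the pointwise bound. With (2), it also gives $\mathbb E_PV_M^TMV_M\le C(s_m+r)^2=C\epsilon s^2$. Finally, for unit $u$, part 2 of Lemma 2, Cauchy–Schwarz and (2) give
$$\mathbb E_P|\langle u,V_M-(X-c)\rangle|\le C(s_m+r)^2/s=C\epsilon s .\qquad∎$$

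**Estimating the moments.** For every $x$, the vector $V_M(x)$ has an unbiased estimate from $k'$ probes whose expected squared norm is at most $\mathrm{poly}(d/\epsilon)A^m$. Under Assumption 1, draw $v$ and multiply the estimate of $s\psi'$ from Lemma 1 by $d\,\sigma_Je_J$, where $J$ is one more probe and $e_J$ is its basis vector. Under Assumption 2, draw $z$ and use $sM^{-1/2}z\,\Theta(w;x)$, by (10).

The symmetrized outer product of two independent such estimates uses at most $k$ probes and is unbiased for $V_M(x)V_M(x)^T$. The same procedure on simulated uniform signs estimates $\Sigma_M$.

We ask for accuracy $\epsilon s$ for each $b_t$, and accuracy $\epsilon s^2$ in Frobenius norm for each $D_t$. By Chebyshev's inequality and a union bound, all estimates in the run meet these targets with probability $0.99$, using
$$\mathrm{poly}(d/\epsilon)A^{2m}\le\mathrm{poly}(d/\epsilon)\sqrt n\le n/2$$
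samples in total. The running time is polynomial in $n$.

**Bounding the outliers.** Under either assumption, Claim 2 gives
$$\langle M_t,D_t\rangle\le C(\epsilon s^2+r^2),\qquad D_t\succeq\epsilon\,\mathbb E_QV_{M_t}V_{M_t}^T-Cr^2I .\tag{11}$$
Since $M_t\succeq I/(2d)$, we have $\|V_{M_t}\|^2\le Cds^2$. Hence $\|\widehat D_t\|_F\le\Gamma:=Cds^2$.

On a convex set of diameter at most $2$, projected online gradient ascent with step size $2/(\Gamma\sqrt T)$ has regret at most $2\Gamma\sqrt T$ against linear gains of norm at most $\Gamma$ [Zin03]. Our choice of $T$ makes the average regret at most $\epsilon s^2$. Compare with $(uu^T+I/d)/2\in\mathcal M$ and use (11). For every unit vector $u$,
$$\frac\epsilon T\sum_t\mathbb E_Q\langle u,V_{M_t}\rangle^2\le C(\epsilon s^2+r^2).$$
By Cauchy–Schwarz, $\|\frac\epsilon T\sum_t\mathbb E_QV_{M_t}\|\le C(\epsilon s+\sqrt\epsilon\,r)$. Therefore
$$\Big\|b-\frac1T\sum_t\mathbb E_PV_{M_t}\Big\|\le C(\epsilon s+\sqrt\epsilon\,r).$$

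**Contraction.** Under Assumption 2, Claim 2 now gives $\|b-\theta\|\le C\sqrt\epsilon\,(s_m+r)$. This implies (9) for small $\epsilon_0$.

Under Assumption 1, it gives
$$\|b-h\|\le C\big(r/K+\epsilon K(s_m+r)+\sqrt\epsilon\,r\big).$$
Clipping followed by $F^{-1}$ maps $h$ to $\theta$ and is Lipschitz with an absolute constant. Choosing $K$ large and then $\epsilon_0$ small proves (9).

Iterating (9) for $\lceil C\log(d/\epsilon)\rceil$ rounds, starting from $r=4\sqrt d$, yields error $O(\epsilon^\gamma s_m)=O(\epsilon^\gamma s_{m_+})$. ∎
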